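# Nyström Approximation of All Minors of a Determinantal Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method speeds up inference in a determinantal point process (DPP) by projecting its kernel onto a few landmarks. Existing bounds on the resulting probability of a set become vacuous when the kernel submatrix of that set is nearly singular. We ask whether one set of landmarks can preserve the probability of *every* $k$-item set to relative error $\epsilon$, for all base sets and all item qualities at once. For the Gaussian kernel on $[-R,R]^d$ we show that it can. For fixed $d$ we determine the number of landmarks required, up to a constant factor, for all $k$, $R$ and $\epsilon\le1/2$. It is $\Theta((k+R\sqrt k)^d)$ when $\epsilon\ge e^{-k}$. Requiring the landmarks to be items costs at most a further factor of order $k$, and for $d\ge2$ this factor is necessary at high accuracy. For a Matérn kernel of smoothness $\nu$, finitely many landmarks suffice exactly when $\nu>k-1$. Standard random Fourier features need a rank exponential in $k$ to preserve the same minors.

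## 1 Introduction

A $k$DPP selects $k$ diverse items from a base set of size $N$, with probabilities proportional to the principal minors of a kernel matrix $L$. Affandi et al. (2013a) proposed replacing $L$ by a Nyström approximation $\tilde L$, and pointed out that the analysis must control all minors simultaneously. Their bound for a set $A$ compares the eigenvalues of $L_A$ with $\|L-\tilde L\|_2$. Once the smallest eigenvalue falls below this norm, the bound allows $A$ to lose all of its probability.

Such sets cannot always be ignored. A similarity kernel is often computed once and then combined with different quality scores or constraints for each user. A set that is negligible for one user can be the most likely set for another. Moreover, as items accumulate in a bounded region, the smallest minors tend to zero. No fixed matrix norm error protects them all.

This suggests that the number of landmarks must grow with $N$, or with the inverse distance between items. We show that it need not. For the Gaussian kernel on $[-R,R]^d$, put

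$$m=k+\log\frac1\epsilon,\qquad b(t)=R\sqrt t+\frac{t}{\log(e+t/R^2)},\qquad n_*=k+b(m).\tag{1}$$

A grid of $O(n_*^d)$ landmarks, chosen before any items are seen, preserves every $k\times k$ principal minor to relative error $\epsilon$. Conversely, $\Omega(n_*^d)$ landmarks are needed even to keep the variational distance below $\epsilon$ for all base sets and qualities.

We then consider landmarks selected among the items. Uniform sampling attains the same order when the items are drawn from a density bounded below. On arbitrary base sets the usual selection schemes can fail, but a simple repair rule succeeds with $O(kn_*^d)$ landmarks, and the extra factor $k$ cannot be removed in general. Finally, we treat Matérn kernels and random Fourier features.

## 2 Background

We first fix notation for $k$DPPs and the Nyström method, and then discuss known guarantees.

### 2.1 Determinantal Point Processes

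Let $L$ be a kernel on $\mathcal X=[-R,R]^d$. Let $\mathcal Y\subset\mathcal X$ be a finite base set whose items have qualities $Q_x>0$. The $k$DPP (Kulesza and Taskar, 2011) gives each $k$-subset of $\mathcal Y$ the probability

$$\mathcal P_A\propto\det(L_A)\prod_{x\in A}Q_x .$$

We write $\tilde{\mathcal P}$ for the process with $\tilde L$ in place of $L$. The variational distance between the two is $\frac12\sum_A|\mathcal P_A-\tilde{\mathcal P}_A|$. When $\tilde L$ has fixed rank, the dual representation of Kulesza and Taskar (2010) samples $\tilde{\mathcal P}$ in time linear in $N$.

### 2.2 Nyström Method

Let $\gamma$ be a positive, even probability density on $\mathbb R^d$. Define $\phi_x(\omega)=e^{i\omega\cdot x}\in L^2(\gamma)$ and $L(x,y)=\langle\phi_x,\phi_y\rangle$. The vectors $\phi_x$ at distinct points, together with their derivatives in $x$, are linearly independent.

Let $V_A=\operatorname{span}\{\phi_x:x\in A\}$. For a set $W\subset\mathcal X$ of $l$ landmarks, let $\Pi_W$ be the orthogonal projection onto $V_W$. The Nyström approximation (Williams and Seeger, 2001) is

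$$\tilde L(x,y)=L_{xW}L_W^{-1}L_{Wy}=\langle\Pi_W\phi_x,\phi_y\rangle .$$

As in Affandi et al. (2013b), landmarks may be any points of the domain unless we say otherwise.

The reproducing kernel Hilbert space $\mathcal H$ consists of the functions $g(x)=\int e^{i\omega\cdot x}\hat g(\omega)\,d\omega$ with $\|g\|_{\mathcal H}^2=\int|\hat g|^2/\gamma<\infty$. For $f=\sum_xc_x\phi_x$ we have $|\sum_xc_xg(x)|\le\|f\|\|g\|_{\mathcal H}$, and by duality

$$\|f-\Pi_Wf\|=\sup\Big\{\Big|\sum_xc_xg(x)\Big|:\ \|g\|_{\mathcal H}\le1,\ g|_W=0\Big\}.\tag{2}$$

Except for the Matérn kernels of Section 4.1, $\gamma$ is standard normal, so that $L(x,y)=e^{-|x-y|^2/2}$. Every $g\in\mathcal H$ is then entire, and Cauchy–Schwarz gives

$$|g(z)|\le e^{|\operatorname{Im}z|^2}\|g\|_{\mathcal H}.\tag{3}$$

In the orthonormal Hermite basis $\psi_\alpha=i^{|\alpha|}\mathrm{He}_\alpha/\sqrt{\alpha!}$,

$$\phi_x=e^{-|x|^2/2}\sum_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}\,\psi_\alpha .\tag{4}$$

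In particular, the function $e^{-|x|^2/2}x^\alpha$ has norm $\sqrt{\alpha!}$ in $\mathcal H$.

### 2.3 Relative Error Guarantees

The case $k=1$ of our question is the classical theory of kernel interpolation error (Wendland, 2005). Ridge leverage score sampling gives $\tilde L\preceq L\preceq\tilde L+\lambda I$ (Musco and Musco, 2017), which does not protect minors with eigenvalues below $\lambda$. Dereziński et al. (2019) use a Nyström approximation inside an exact DPP sampler. Their rejection step evaluates the true kernel, so the approximation itself need not preserve minors.

Random projections do preserve all minors of order $k$ (Magen and Zouzias, 2008; Gillenwater et al., 2012). Their rank bound is independent of $d$, but grows with $\log N$ and $\epsilon^{-2}$. For pairwise kernel distances, Chen and Phillips (2017) and Cheng et al. (2023) prove relative error bounds for random Fourier features. The latter also report that low-rank truncation fails at this task empirically.

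The closest analytic results concern sums of $k$ exponentials in one variable. Chen et al. (2016) approximate such sums on a fixed interval, with bounded but unseparated frequencies, by polynomials of degree $O(k^3\log k+k\log(1/\epsilon))$. Erdélyi et al. (2020) show that under a Gaussian weight their mass lies in $|\omega|=O(\sqrt k)$, and use this to reweight random features. Both build on the line of inequalities due to Turán and Nazarov (see Nazarov, 1993), to which our Lemma 3 also belongs. We know of no earlier bound on the number of Nyström landmarks needed to preserve all minors without a separation assumption.

## 3 Nyström Method for All Minors

**Definition 1.** *For landmarks $W$, let $\rho(A)=\det(\tilde L_A)/\det(L_A)$. With $A$ ranging over the $k$-subsets of $\mathcal X$, let*

$$\rho_k(W)=\inf_A\rho(A),\qquad\theta_k(W)=\sup_A\ \sup_{f\in V_A,\ \|f\|=1}\|f-\Pi_Wf\|^2 .$$

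Affandi et al. (2013a) select landmarks uniformly, greedily by the residual diagonal, or at random in proportion to its square. All three schemes can destroy a minor.

**Example 1.** *Let $d=k=2$. Place $N-1$ items on the first axis and a twin at height $\eta$ above one of them, $x$. Let $A$ be this pair. As $\eta\to0$, the limit of $V_A$ contains $\omega_2\phi_x$, which is orthogonal to every function of $\omega_1$ alone. Unless $A\subseteq W$, the limit of $V_W$ consists of such functions, so $\rho(A)\to0$.*

*Uniform sampling includes both twins with probability at most $(l/N)^2$. Once one twin is chosen, the other has residual $O(\eta^2)$. The two adaptive schemes, run with one landmark per round, therefore choose it last with probability tending to one. They fail with $N-1$ landmarks, although $\|L-\tilde L\|_2\to0$.*

Landmarks must therefore capture the derivatives that clusters of items can express. Below, $c$ and $C$ are positive constants that may change from line to line and depend only on $d$ unless stated otherwise. We assume $0<\epsilon\le1/2$. The function $b$ in (1) is increasing and satisfies $b(Kt)\le Kb(t)$ for $K\ge1$.

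### 3.1 Preliminaries

The first two lemmas hold for any $\gamma$.

**Lemma 1.** *If $f_1,\dots,f_j\in V_A$ are orthonormal, then $\rho(A)\le\prod_i\|\Pi_Wf_i\|^2$. If $|A|=k$, some unit $f\in V_A$ has $\|f-\Pi_Wf\|^2\ge(1-\rho(A))/k$. Hence $\theta_k\le1-\rho_k\le k\theta_k$.*

*Proof.* The ratio $\rho(A)$ is the determinant of the compression of $\Pi_W$ to $V_A$, whose eigenvalues $\lambda_i$ lie in $[0,1]$. The first claim follows from Hadamard's inequality, and the second from $1-\prod_i\lambda_i\le\sum_i(1-\lambda_i)$. □

Preserving minors is essentially equivalent to preserving the process under all qualities.

**Lemma 2.** *(a) If $\rho_k(W)\ge1-\epsilon$, then for all base sets, qualities and $k$-sets $A$,*

$$1-\epsilon\le\tilde{\mathcal P}_A/\mathcal P_A\le(1-\epsilon)^{-1}.$$

*The same holds after conditioning both processes on any nonempty event. In particular, the variational distance is at most $\epsilon$.*

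*(b) Suppose that for all base sets of size at least $k$ and all qualities, $\tilde{\mathcal P}$ is defined and lies within variational distance $\epsilon$ of $\mathcal P$. Then*

$$\rho_k(W)\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{2k}\ge\max\{9^{-k},\,1-4k\epsilon\}.$$

*Proof.* (a) The ratio equals $\rho(A)/\mathbb E\rho$, where the expectation is under $\mathcal P$ or its conditioned version.

(b) Taking $\mathcal Y=A$ shows that $\rho(A)>0$, so $l\ge k$. Let $A$ and $A'$ differ in one point, put $t=\rho(A)/\rho(A')$, and take $\mathcal Y=A\cup A'$. As the qualities of the common points tend to infinity, both processes concentrate on $\{A,A'\}$.

Choose the other two qualities so that $\mathcal P_A/\mathcal P_{A'}=t^{-1/2}$. Then $\tilde{\mathcal P}_A/\tilde{\mathcal P}_{A'}=t^{1/2}$, and the distance tends to $|\sqrt t-1|/(\sqrt t+1)$. Thus $t\ge((1-\epsilon)/(1+\epsilon))^2$. At most $k$ exchanges lead from $A$ to a subset of $W$, where $\rho=1$. □

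When points nearly coincide, the coefficients of a unit vector in $V_A$ are unbounded. The next lemma controls their action on entire functions regardless of the spacing.

**Lemma 3.** *Let $f=\sum_{x\in A}c_x\phi_x$ with $A\subset\mathcal X$ and $|A|\le k$. For $0<s\le\sqrt k$, let $\mathcal X_s\subset\mathbb C^d$ consist of the points whose coordinates all lie within $s$ of $[-R,R]$. Then every entire $g$ satisfies*

$$\Big|\sum_xc_xg(x)\Big|\le\Big(\frac{14\sqrt k}{s}\Big)^{kd}\|f\|\,\sup_{\mathcal X_s}|g| .$$

*Proof.* First let $d=1$. Let $\Gamma$ be the oriented boundary of the union of the discs of radius $s$ about the points of $A$. Its length is at most $2\pi ks$. For $\zeta\in\Gamma$, define

$$F(z)=\prod_{x\in A}\sin\frac{z-x}{\max(|\zeta-x|,\sqrt k)},\qquad G_\zeta(z)=\frac{F(\zeta)-F(z)}{F(\zeta)\,(\zeta-z)} .$$

Since $F$ vanishes on $A$, we have $G_\zeta(x)=1/(\zeta-x)$ for $x\in A$. At $z=\zeta$, the argument of each sine has modulus in $[s/\sqrt k,1]$. As $|\sin w|\ge0.8|w|$ for $|w|\le1$, it follows that $|F(\zeta)|\ge(0.8s/\sqrt k)^k$.

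Expanding the sines gives $F(z)=\sum_\mu a_\mu e^{i\mu z}$, with real frequencies $|\mu|\le\sqrt k$ and $\sum_\mu|a_\mu|\le1$. Therefore

$$F(\zeta)\,G_\zeta(z)=i\sum_\mu a_\mu\int_0^\mu e^{i(\mu-\omega)\zeta}\,e^{i\omega z}\,d\omega .$$

On the range of integration, $|e^{i(\mu-\omega)\zeta}|\le e^k$ and $1/\gamma(\omega)\le\sqrt{2\pi}\,e^{k/2}$. Each integral thus has $\mathcal H$-norm at most $(2\pi k)^{1/4}e^{5k/4}$. Since $ks(2\pi k)^{1/4}\le1.6\,k^{7/4}\le3.2^k$ and $4e^{5/4}<14$,

$$ks\,\|G_\zeta\|_{\mathcal H}\le(14\sqrt k/s)^k .\tag{5}$$

For general $d$, make this construction for each coordinate projection of $A$. Cauchy's formula gives

$$\sum_xc_xg(x)=\frac1{(2\pi i)^d}\int_{\Gamma_1\times\dots\times\Gamma_d}g(\zeta)\sum_xc_x\prod_{j=1}^dG_{\zeta_j}(x_j)\;d\zeta .$$

The inner sum has modulus at most $\|f\|\prod_j\|G_{\zeta_j}\|_{\mathcal H}$, and (5) completes the proof. □

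For the lower bounds we need cardinal functions of moderate norm. The construction uses standard sinc and Lagrange functions and is given in Appendix A.1.

**Lemma 4.** *Let $d=1$ and $t\ge1$. There are $n\ge c\,b(t)$ points $y_1,\dots,y_n\in(-R,R)$ and functions $u_j,v_j\in\mathcal H$ of norm at most $e^{11t}$ such that $u_j(y_i)=v_j'(y_i)=\delta_{ij}$ and $v_j(y_i)=0$.*

### 3.2 Set-wise bounds for fixed landmarks

We can now state the upper bound.

**Theorem 1.** *A regular grid $W\subset\mathcal X$ with at most $Cn_*$ points per axis has $\theta_k(W)\le\epsilon/k$. Consequently, every $k$-subset $A$ of $\mathcal X$ satisfies*

$$(1-\epsilon)\det(L_A)\le\det(\tilde L_A)\le\det(L_A).$$

*Proof.* First let $d=1$. Suppose every point of $[-R,R]$ has at least $q$ landmarks within distance $r$, where $q\ge2k$ and $\kappa=9r/\sqrt q\le1$. Put $s=\min(r,\sqrt k)$.

Let $g$ vanish on $W$ with $\|g\|_{\mathcal H}\le1$, and let $z\in\mathcal X_s$. Then $g$ has $q$ zeros within $2r$ of $z$. On the circle of radius $\frac23\sqrt q$ about $z$, inequality (3) gives $|g|\le e^q$. Jensen's formula yields

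$$|g(z)|\le(3r/\sqrt q)^q\,e^q\le\kappa^q .$$

Also $14\sqrt k/s\le14\sqrt q/r\le e^5/\kappa$. By (2) and Lemma 3,

$$\theta_k\le e^{10k}\kappa^{2(q-k)}\le e^{10k}\kappa^q .\tag{6}$$

For a product grid, $\Pi_W$ is the product of commuting projections $\Pi^{(j)}$, each acting on one coordinate of $\omega$. Hence $I-\Pi_W\preceq\sum_j(I-\Pi^{(j)})$. With the other coordinates fixed, any $f\in V_A$ is a sum of at most $k$ exponentials in $\omega_j$ with frequencies in $[-R,R]$. So (6) holds in dimension $d$ with an extra factor $d$, and it suffices to arrange

$$q\log(1/\kappa)\ge(11+\log d)\,m .$$

If $m\le R^2$, take $r=\sqrt m$ and $q=\lceil Cm\rceil$ with $C$ large. A grid of spacing at most $r/q$ suffices, and it needs $O(R\sqrt m)$ points per axis.

If $m>R^2$, put $\Lambda=\log(e+m/R^2)$. Take $r=2R$ and $q=\lceil C(k+m/\Lambda)\rceil$ points per axis. Since $x/\log(e+x)\ge c\sqrt{e+x}$ for $x\ge1$, a large $C$ gives $\kappa^{-2}\ge e^{\Lambda/2}$. Then $q\log(1/\kappa)\ge Cm/4$.

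The bound on minors follows from Lemma 1. □

No placement of landmarks does better by more than a constant factor, even for the weaker variational criterion.

**Theorem 2.** *Every set of $l$ landmarks satisfies*

$$\rho_k(W)\le\Big(\frac{Cl}{(k+R\sqrt k)^d}\Big)^{k/(2d)}.\tag{7}$$

*If $W$ achieves variational distance at most $\epsilon$ for all base sets and qualities, and in particular if $\rho_k(W)\ge1-\epsilon$, then $l\ge c\,n_*^d$.*

*Proof.* We test $W$ on small random ellipses. Let $p=\lfloor(k-1)/2\rfloor$. For a unit vector $u\in\mathbb C^d$, the vectors

$$f_{j,u}=\sum_{|\alpha|=j}\sqrt{j!/\alpha!}\;u^\alpha\psi_\alpha,\qquad0\le j\le p,$$

are orthonormal. Let $\xi=e^{2\pi i/(2p+1)}$, and consider the real points $x_a=\eta(\xi^au+\xi^{-a}\bar u)$ for $0\le a\le2p$. There are at most $k$ of them. By (4),

$$\frac1{2p+1}\sum_a\xi^{-ja}e^{|x_a|^2/2}\phi_{x_a}=\frac{\eta^j}{\sqrt{j!}}\,f_{j,u}+O(\eta^{j+1}).$$

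Indeed, for $|\alpha|\le j$ the powers of $\xi^a$ in $\xi^{-ja}x_a^\alpha$ lie between $-2j$ and $0$, and only the power $0$ survives the average.

Translating the points by an interior point $y$ of $\mathcal X$ multiplies their feature vectors by $\phi_y$. Letting $\eta\to0$ in Lemma 1 gives

$$\rho_k\le\prod_{j=0}^pT_j,\qquad T_j=\|\Pi_W(\phi_yf_{j,u})\|^2\le1 .$$

Put $M_j=\binom{j+d-1}{d-1}$ and $M=\sum_{j\le p}M_j=\binom{p+d}{d}\ge ck^d$. Then $M_j/M\le d/(p+d)\le2d/k$. The weighted arithmetic–geometric mean inequality gives

$$\rho_k^{2d/k}\le\sum_j\frac{M_j}{M}\,T_j .$$

For $u$ uniform on the complex sphere and $|\alpha|=|\beta|=j$, we have $\mathbb E\,u^\alpha\bar u^\beta=\delta_{\alpha\beta}\,\alpha!/(j!M_j)$. Averaging over $u$,

$$\rho_k^{2d/k}\le\frac1M\sum_{|\alpha|\le p}\|\Pi_W(\phi_y\psi_\alpha)\|^2\le\frac lM .\tag{8}$$

We can also average over $y$ uniform in $\mathcal X$. For a unit vector $h\in V_W$, Plancherel's theorem gives

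$$\mathbb E_y|\langle\phi_y\psi_\alpha,h\rangle|^2\le(\pi/R)^d\int|\psi_\alpha|^2|h|^2\gamma^2 .$$

Mehler's formula states that $\sum_\alpha\tau^{|\alpha|}|\psi_\alpha(\omega)|^2=(1-\tau^2)^{-d/2}e^{\tau|\omega|^2/(1+\tau)}$. At $\tau=1-1/(2k)$ it implies $\gamma\sum_{|\alpha|\le p}|\psi_\alpha|^2\le Ck^{d/2}$. Summing over an orthonormal basis of $V_W$, the middle term of (8) has mean at most $C(\sqrt k/R)^d\,l/M$. Together with (8), this proves (7).

Now assume the variational guarantee. Lemma 2(b) gives $\rho_k\ge9^{-k}$, so (7) yields $l\ge c(k+R\sqrt k)^d$. If $m<50dk$, this is the claim.

Otherwise, apply Lemma 4 with $t=m/(50d)$. The grid $S=\{y_1,\dots,y_n\}^d$ has $|S|\ge c\,b(m)^d$. Tensor products of the $u_j$ are cardinal functions for $S$ with norm at most $e^{m/4}$. Thus every diagonal entry of $L_S^{-1}$ is at most $e^{m/2}$.

Suppose $l\le|S|/2$. The sum $\sum_{y\in S}\|\phi_y-\Pi_W\phi_y\|^2$ is at least the sum of the $|S|-l$ smallest eigenvalues of $L_S$. By Cauchy–Schwarz this is at least

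$$\frac{(|S|-l)^2}{\operatorname{tr}L_S^{-1}}\ge\frac{|S|}{4}\,e^{-m/2}.$$

So $\theta_k\ge e^{-m/2}/4$. But Lemmas 1 and 2(b) give $\theta_k\le4k\epsilon=4ke^{k-m}$, a contradiction for $m\ge50k$. Hence $l\ge c\,b(m)^d$, and we already know that $l\ge ck^d$. □

The transition is abrupt. With $c(k+R\sqrt k)^d$ landmarks, some minor keeps less than a $2^{-k}$ fraction of its value. With a constant factor more, every minor is accurate to relative error $e^{-k}$.

Theorem 1 also extends to sums of kernels, because the inequalities $(1-\epsilon/k)L_A\preceq\tilde L_A\preceq L_A$ can be added. The motion capture kernel of Affandi et al. (2013a) is a sum of nine Gaussian kernels on $\mathbb R^3$. One grid per summand preserves all its minors of order $k$ with rank $O(n_*^3)$, although the kernel depends on 27 coordinates.

### 3.3 Set-wise bounds for landmarks among the items

When the items are drawn from a density, uniformly sampled landmarks are independent draws from it. They attain the order in Theorem 1. The proof is in Appendix A.2.

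**Theorem 3.** *Let the landmarks be drawn independently from a density bounded below on $\mathcal X$. If $l\ge C(n_*^d+\log(1/\delta))$, then $\rho_k(W)\ge1-\epsilon$ with probability at least $1-\delta$. Here $C$ depends on $d$, $R$ and the lower bound on the density.*

For arbitrary base sets, Example 1 suggests adding whole sets of items at a time.

**Algorithm 1** Landmark repair

> **Input:** base set $\mathcal Y$, size $k$, accuracy $\epsilon$
> $W\leftarrow\emptyset$
> **while** some $k$-subset $A\subseteq\mathcal Y$ has $\rho(A)<1-\epsilon$ **do** $W\leftarrow W\cup A$
> **Output:** $W$

**Theorem 4.** *However the violating sets are chosen, Algorithm 1 stops within $Cn_*^d$ rounds. Thus every base set contains at most $Ckn_*^d$ landmarks that preserve all of its minors of order $k$ to relative error $\epsilon$.*

*Proof.* We adapt the determinant argument of DeVore et al. (2013) for greedy reduced bases. Let $\delta=\epsilon/(2k)$. Replacing $\epsilon$ by $\delta^2$ at most triples $m$. Theorem 1 therefore provides a subspace of dimension $M\le Cn_*^d$ that is within distance $\delta$ of every unit vector of every $V_A$.

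By Lemma 1, round $i$ supplies a unit vector $f_i\in V_A$ whose squared distance from the current $V_W$ exceeds $2\delta$. The earlier vectors $f_j$ lie in $V_W$. If there were $2M$ rounds, the Gram determinant of $f_1,\dots,f_{2M}$ would exceed $(2\delta)^{2M}$.

However, the $M$ largest eigenvalues of this Gram matrix sum to at most $2M$. The other $M$ sum to at most $2M\delta^2$, by the choice of subspace. The determinant is therefore at most $2^M(2\delta^2)^M=(2\delta)^{2M}$, a contradiction. □

Finding a violating set by enumeration takes $\binom Nk$ checks. Since the order is arbitrary, the theorem also bounds the total number of repairs when sets are checked as they arise.

The factor $k$ is not an artifact of the algorithm.

**Theorem 5.** *Let $d,k\ge2$ and $\log(1/\epsilon)\ge50dk\log(e+k/R^2)$. There is a base set of at least $ckn_*^d$ items such that every proper subset $W$ leaves some $k$-subset with $\rho(A)<1-\epsilon$.*

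*Proof.* Put $\Lambda=\log(e+k/R^2)$. Since $\log(e+k\Lambda/R^2)\le2\Lambda$, we have $b(m)\ge b(k\Lambda)\ge k/2$. The grid $S$ from the proof of Theorem 2 therefore has at least $cn_*^d$ points. Replace each $y\in S$ by the cluster

$$A_y=\{y+a\eta\,\mathbf e_1:0\le a\le k-2\}\ \cup\ \{y+(k-1)\eta\,\mathbf e_1+\eta^{k-3/2}\,\mathbf e_d\},$$

and let $\eta\to0$.

Take any $k-1$ points of $A_y$ and form divided differences in the first coordinate, of orders $a=0,\dots,k-2$. These converge to $\partial_1^a\phi_y/a!$, because the displacement along $\mathbf e_d$ contributes only $O(\eta^{1/2})$. The whole cluster supplies one more vector: its forward difference of order $k-1$, divided by $\eta^{k-3/2}$, converges to the unit vector $\partial_d\phi_y$.

Suppose $W$ omits exactly one item, from the cluster at $y^*=(y_{j_1},\dots,y_{j_d})$. By linear independence, $V_W$ converges to

$$V_0=\operatorname{span}\big(\{\partial_1^a\phi_y:y\in S,\ a\le k-2\}\cup\{\partial_d\phi_y:y\in S,\ y\ne y^*\}\big).$$

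Let $g=u_{j_1}\otimes\dots\otimes u_{j_{d-1}}\otimes v_{j_d}$. It vanishes on each hyperplane $x_d=y_i$, so every $\partial_1^ag$ vanishes on $S$. Also, $\partial_dg$ equals $1$ at $y^*$ and $0$ elsewhere on $S$. By duality,

$$\operatorname{dist}(\partial_d\phi_{y^*},V_0)^2\ge\|g\|_{\mathcal H}^{-2}\ge e^{-m/2}>\epsilon .$$

Lemma 1 gives $\rho(A_{y^*})<1-\epsilon$ for small $\eta$. One value of $\eta$ serves all of the finitely many choices of omitted item. Omitting further items only decreases $\rho$. □

For these base sets, a grid chosen without looking at the data needs a factor of order $k$ fewer landmarks than the best subset of the data.

## 4 Other Kernels and Approximations

### 4.1 Matérn kernels

Now let $\gamma(\omega)\propto(1+|\omega|^2)^{-\nu-d/2}$ with $\nu>0$. Each additional item uses up one order of smoothness. The proof is in Appendix A.3.

**Theorem 6.** *If $\nu\le k-1$, then $\rho_k(W)=0$ for every finite $W$. If $\nu>k-1$, the least number of landmarks with $\rho_k(W)\ge1-\epsilon$ is*

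$$\Theta\big(\epsilon^{-d/(2(\nu-k+1))}\big),$$

*with constants depending on $d$, $R$, $k$ and $\nu$.*

### 4.2 Related methods

Affandi et al. (2013a) found empirically that adaptive Nyström approximations outperform random Fourier features (Rahimi and Recht, 2007). For the Gaussian kernel, these features give

$$\hat L(x,y)=\frac2D\sum_{i=1}^D\cos(\omega_i\cdot x+\beta_i)\cos(\omega_i\cdot y+\beta_i),$$

with standard normal $\omega_i$ and uniform phases $\beta_i$. When all minors must be preserved and $d$ and $R$ are fixed, the gap between the two methods is exponential in $k$.

**Theorem 7.** *Let $k\ge2$. With probability at least $1-2De^{-(k-1)/22}$,*

$$\inf_{|A|=k}\frac{\det(\hat L_A)}{\det(L_A)}\le2^{-k(k-3)/2}.$$

*Proof.* Put $T^2=(k-1)/(4e)$. With the stated probability, the first coordinate of every $\omega_i$ has modulus at most $T$.

Take $A=\{a\eta\,\mathbf e_1:0\le a<k\}$ and let $\eta\to0$. The ratio tends to the ratio of the Gram determinants of the derivatives of orders $0,\dots,k-1$ of the two feature maps. For $\hat L$, Hadamard's inequality bounds this determinant by $\prod_{j<k}2T^{2j}=2^kT^{k(k-1)}$. For $L$, orthogonality of the Hermite polynomials gives

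$$\prod_{j<k}j!\ \ge\ \prod_{j<k}(j/e)^j\ \ge\ \Big(\frac{k-1}{2e}\Big)^{k(k-1)/2},$$

where the last step uses convexity of $j\log j$. Dividing proves the claim. □

This result concerns the standard frequency distribution. It does not apply to the reweighted features of Erdélyi et al. (2020).

## 5 Conclusion

A single Nyström approximation can preserve every probability of every Gaussian $k$DPP on a cube, regardless of the number, spacing and qualities of the items. We determined the optimal number of landmarks in fixed dimension, and the exact smoothness at which such a guarantee becomes possible for Matérn kernels.

Our constants are not optimized, and the landmark count grows exponentially with $d$. For landmarks restricted to the items, the bound $O(kn_*^d)$ is proved tight only in the range of Theorem 5. Its optimal order at constant accuracy remains open, as does selecting such landmarks without enumerating subsets.

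## A Appendix

### A.1 Proof of Lemma 4

We choose functions $\ell_j$ with $\ell_j(y_i)=\delta_{ij}$, and set $u_j=\ell_j^2$ and $v_j=w\ell_j^2$, where $w=y-y_j$. The interpolation conditions then hold, and it remains to bound $n$ and the norms.

Suppose $t\le R^2$. Use the multiples of $1/\sqrt t$ in $(-R,R)$, of which there are at least $R\sqrt t\ge b(t)/2$. Let $\ell_j=\sin(\pi\sqrt t\,w)/(\pi\sqrt t\,w)$. Both $|u_j|$ and $|v_j|$ are at most $|\ell_j|$, so their $L^2(\mathbb R)$ norms are at most $1$. Their frequencies satisfy $|\omega|\le2\pi\sqrt t$. By Plancherel's theorem, their $\mathcal H$-norms are at most $e^{\pi^2t}$.

Suppose $t>R^2$. Put $\Lambda=\log(e+t/R^2)$ and $n=\lceil t/\Lambda\rceil$. Since $\Lambda\le C\sqrt t/R$, we have $n\ge c\,b(t)$. Take $y_j=(j-1)R/n$ and

$$\ell_j=e^{-w^2/4}\prod_{i\ne j}\Big(1+\frac{w}{y_j-y_i}\Big).$$

For $a<2n$, the function $e^{-w^2/2}w^a$ has norm $\sqrt{a!}\le(2n)^{a/2}$. Expanding the products, both $u_j$ and $v_j$ have norm at most

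$$\sqrt{2n}\,\Big[\Big(1+\frac{\sqrt{2n}}R\Big)^{n-1}\prod_{i\ne j}\frac n{|i-j|}\Big]^2 .$$

Here $n\le2t$, so $1+\sqrt{2n}/R\le e^\Lambda$. Also $(n-1)\Lambda\le t$, and the product over $i$ is at most $e^{2n}$. The total is at most $2\sqrt t\,e^{10t}\le e^{11t}$. □

### A.2 Proof of Theorem 3

Constants may now depend on $d$, $R$ and the density bound. We use two known facts about real polynomials $p$ of degree at most $q$.

1. The sets $\{p>0\}$ have VC dimension $\binom{q+d}{d}$. Hence $C(q^d+\log(1/\delta))$ draws meet every such set occupying at least a quarter of $\mathcal X$, with probability at least $1-\delta$ (Blumer et al., 1989).
2. If $|p|\le a$ on at least half of $\mathcal X$, then $|p|\le(8d)^qa$ on $\mathcal X$ (Brudnyi and Ganzburg, 1973).

Assume the event in the first fact, and let $a=\max_W|p|$. The sets $\{p>a\}$ and $\{p<-a\}$ miss $W$, so the second fact applies. Let $\Delta\subset\mathbb C^d$ be the polydisc of radius $2R$. Bernstein's bound on the growth of a polynomial off an interval, applied in each coordinate, gives $\sup_\Delta|p|\le5^{qd}\sup_{\mathcal X}|p|$. Therefore

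$$\sup_\Delta|p|\le C^q\max_W|p| .\tag{9}$$

Separating real and imaginary parts extends (9) to complex coefficients.

Let $g$ vanish on $W$ with $\|g\|_{\mathcal H}\le1$, and let $p$ be its Taylor polynomial of degree $q$ at the origin. For $z\in\Delta$, inequality (3) gives $|g(\tau z)|\le e^q$ when $|\tau|=\sqrt q/(2R\sqrt d)$. For $q\ge16R^2d$, Cauchy's estimate then yields $|g-p|\le(C/\sqrt q)^q$ on $\Delta$. The same bound holds for $|p|$ on $W$, so (9) gives $|g|\le(C/\sqrt q)^q$ on $\Delta$.

Apply (2) and Lemma 3 with $s=\min(R,1)$. For $q\ge2kd$,

$$\theta_k\le(C\sqrt k)^{2kd}(C/\sqrt q)^{2q}\le(C'/\sqrt q)^q .$$

Since $n_*\ge k+cm/\log(e+m)$, taking $q$ to be a large multiple of $n_*$ makes this at most $e^{-m}\le\epsilon/k$. Lemma 1 completes the proof. □

### A.3 Proof of Theorem 6

Here $\mathcal H$ is the Sobolev space $H^\tau(\mathbb R^d)$ with $\tau=\nu+d/2$. Constants may depend on $d$, $R$, $k$ and $\nu$. For an interior point $y$ of $\mathcal X$ and small $\eta$, the difference quotient

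$$f_\eta=\eta^{1-k}(e^{i\eta\omega_1}-1)^{k-1}\phi_y$$

belongs to $V_A$ for a $k$-set $A$. It satisfies $|f_\eta|\le|\omega_1|^{k-1}$, with equality in the limit $\eta\to0$. The integral $\int\omega_1^{2k-2}\gamma$ is finite exactly when $\nu>k-1$.

*Impossibility.* If $\nu\le k-1$, Fatou's lemma gives $\|f_\eta\|\to\infty$. The unit vectors $f_\eta/\|f_\eta\|$ tend to zero uniformly on compact sets, and hence weakly. Their projections onto the finite-dimensional space $V_W$ tend to zero, so $\rho_k=0$ by Lemma 1.

*Lower bound.* Let $\nu>k-1$. Any $l$ landmarks miss a ball in $\mathcal X$ of radius $h=cl^{-1/d}$. Take $y$ to be its center. Fix a smooth function $\beta$ supported in the unit ball with $\partial_1^{k-1}\beta(0)=1$. Then $g=\beta((\cdot-y)/h)$ vanishes on $W$, has $\|g\|_{\mathcal H}\le Ch^{-\nu}$, and satisfies $\partial_1^{k-1}g(y)=h^{1-k}$. Applying (2) to $f_\eta$ and letting $\eta\to0$ gives $\theta_k\ge ch^{2(\nu-k+1)}$.

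*Upper bound.* Divide $\mathcal X$ into cubes of side $h$, and place in each a regular grid with $\lceil\tau\rceil$ points per axis. Let $g$ vanish on these landmarks with $\|g\|_{\mathcal H}\le1$.

On the unit cube, the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding bound the $C^{k-1}$ norm of a function vanishing on such a grid by a constant times its $H^\tau$ seminorm. Rescaling gives $\|g\|_{C^{k-1}(\mathcal X)}\le Ch^{\nu-k+1}$.

For $A=\{x_0,\dots,x_{k-1}\}$, the Kergin interpolant (Micchelli, 1980) is

$$p(x)=\sum_{j<k}\int_{\Sigma_j}D^jg(t_0x_0+\dots+t_jx_j)\,[x-x_0,\dots,x-x_{j-1}]\;dt,$$

where $\Sigma_j$ is the standard simplex with total mass $1/j!$. This polynomial agrees with $g$ on $A$. Its degree is below $k$, and its coefficients are at most $C\|g\|_{C^{k-1}(\mathcal X)}$ whatever the spacing of $A$.

Let $\chi$ be a fixed smooth cutoff equal to $1$ on $\mathcal X$. For a unit vector $f=\sum_{x\in A}c_x\phi_x$,

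$$\Big|\sum_xc_xg(x)\Big|=\Big|\sum_xc_x(\chi p)(x)\Big|\le\|\chi p\|_{\mathcal H}\le Ch^{\nu-k+1}.$$

Thus $O(h^{-d})$ landmarks give $\theta_k\le Ch^{2(\nu-k+1)}$. Lemma 1 converts both bounds on $\theta_k$ into the stated landmark count. □
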